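\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\ob}{\op{ob}}
\newcommand{\Ob}{\mathit{Ob}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\yields}{\mathrel{\triangleright}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\SKD}{\Sigma^{\mathrm{KD}}}
\newcommand{\DY}{\mathrm{DY}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{Deductive Systems Complete for Their Own Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the logic of deductive algorithmic knowledge, an agent explicitly knows
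what a deductive system derives from his observations. The system determines
a set of valid formulas, and these formulas are themselves candidates for
derivation. We ask whether a system can derive exactly the formulas that it
makes valid. We treat a single agent whose environment obeys a finite set $R$
of Horn rules. Such a system always exists, and all such systems derive the
same formulas. When $R$ is decidable, the system can be taken finite if and
only if its logic is decidable. That logic is PSPACE-complete when $R$ is
empty and when $R$ consists of the Dolev-Yao rules. Finite systems therefore
exist in both cases, but they must reason with terms that code no formula.
For a certain set of twelve rules, decidable in polynomial time, the logic is
equivalent to true arithmetic, so every sound recursively enumerable system
is incomplete. Three further rules, which let the agent be told conditionals,
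bring the complexity back down to PSPACE.
\end{abstract}

\section{Introduction}

An agent who has to compute what he knows generally knows less than what
follows from his information. Deduction models of belief \citep{konolige} and
algorithmic knowledge \citep{hmv} were developed to describe this difference.
\citet{pucella} combined them in a logic with an operator $K$ for implicit
knowledge and an operator $X$ for explicit knowledge. The formula $X\phi$
holds when a deductive system $D$ derives a term coding $\phi$ from the
observations of the agent.

Deduction takes place at two levels in this framework. The agent uses $D$,
while we use the logic of the structures equipped with $D$ to reason about
the agent. Pucella turns the rules of $D$ into axioms for that logic. He
points out that these axioms miss validities of the form $\neg X\phi$, which
record what $D$ cannot derive. His completeness theorems for a given $D$
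accordingly either admit all extensions of $D$ or restrict $X$ to positive
occurrences.

Every formula has a code, including those that mention $X$. So the two levels
speak the same language, and we can ask whether they can coincide. \emph{Is
there a deductive system that derives, from each set of observations, exactly
what follows from those observations in the logic of that very system? Can it
have finitely many rules?} We call such a system \emph{ideal}. An ideal agent
explicitly knows every valid formula about his own reasoning, including those
that state its limits.

We cannot obtain an ideal system just by handing the agent the valid
formulas, because this changes which formulas are valid. If $D$ has no rules,
then $p\lor\neg p$ and $\neg X(p\lor\neg p)$ are both valid, and an agent who
adopts both is wrong about the second.

We study the question for a single agent, relative to a finite set $R$ of
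\emph{domain rules}: Horn rules about primitive propositions that the
environment obeys. The empty set gives Pucella's unrestricted semantics, and
the rules of \citet{dy} give his main example. In Section~\ref{s:ideal}, we
show that every $R$ has an ideal system and that all ideal systems for $R$
have the same logic, which we call $\Lambda(R)$. In Section~\ref{s:finite},
we show that a decidable $R$ has a finite ideal system exactly when
$\Lambda(R)$ is decidable. We also show that if $R$ leaves infinitely many
propositions unconstrained, then a finite ideal system has to take
intermediate steps that the logic cannot express.

Our main results, in Section~\ref{s:complexity}, concern the complexity of
$\Lambda(R)$. We exhibit twelve rules that are local in the sense of
\citet{mcallester}, and so decidable in polynomial time, whose logic is
equivalent to true arithmetic. For these rules no sound mechanical agent is
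complete, although the language has neither quantifiers nor self-referential
formulas. In contrast, $\Lambda(R)$ is PSPACE-complete for the empty set and
for the Dolev-Yao rules, with no bound on the number or size of the
observations. Hence there is an ideal Dolev-Yao adversary with finitely many
rules. The proof uses the fact that a ciphertext acts as a conditional:
whoever obtains the key obtains the contents. The same mechanism applies more
widely. Under a simple syntactic condition, any decidable $R$ acquires a
finite ideal system once we add three rules that let observations carry
conditionals.

The closest earlier work that we know is the logic of pure provability of
\citet{buss}, who traces it to Kripke. Its box means provability in all
extensions of the present theory, and Buss gives an axiomatization and a
decision procedure. Reading necessity as validity goes back to
\citet{carnap}, and autoepistemic logic \citep{moore} is defined by a related
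but nonmonotonic fixed point. Our description of ideal knowledge is a
semantics of Buss's kind. The difference is that the agent's information can
be extended only by observations, which act through the fixed rules $R$. The
results of Section~\ref{s:complexity} show that decidability depends on those
rules. \citet{hw} show that a modality over extensions of graphs, combined
with first-order quantifiers, interprets arithmetic; here the language is
propositional. We take from \citet{hl} the method used to identify the modal
laws of $X$. Other borrowed techniques are credited where they are used. All
proofs are in the appendices.

\section{Deductive Systems}\label{s:systems}

We first recall the definitions of \citet{pucella}. Fix a finite signature
$\Sigma$ with at least one constant and at least one symbol of positive
arity. Its ground terms are the \emph{primitive propositions}, and $P$ is the
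set of them. Throughout, $O$ ranges over finite subsets of $P$, thought of as
sets of observations. Formulas are given by
\[\phi ::= p \mid \Ob(p) \mid \neg\phi \mid \phi\land\phi \mid K\phi \mid
X\phi \qquad (p\in P),\]
and the other connectives are abbreviations. The \emph{depth} of a formula is
the nesting depth of $X$ in it. A subformula is \emph{top-level} if it occurs
outside the scope of every $X$.

Let
$\SKD=\{\ob,\op{true},\op{false},\op{not},\op{and},\op{know},\op{xknow}\}$ be
disjoint from $\Sigma$; here $\op{true}$ and $\op{false}$ are constants. The
\emph{code} $\phi^T$ of a formula is the ground term obtained by writing
$\ob,\op{not},\op{and},\op{know},\op{xknow}$ for $\Ob,\neg,\land,K,X$. We
call a ground term over $\Sigma\cup\SKD$ \emph{private} if it is not the code
of a formula. For instance, $\ob(\op{not}(p))$ is private.

A \emph{deductive system} $D$ is a set of rules $t_1,\dots,t_n\yields t$,
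whose terms are over $\Sigma\cup\SKD$ and may contain variables. A
\emph{deduction} from a set $\Gamma$ of ground terms is a finite sequence of
ground terms, each of which belongs to $\Gamma$ or follows from earlier ones
by a ground instance of a rule. We write $O\vdash_D\phi$ if some deduction
from $\ob(O)=\{\ob(p)\mid p\in O\}$ ends in $\phi^T$.

A finite system is \emph{local} if, whenever $t$ is deducible from a finite
$\Gamma$, it has a deduction in which every proper subterm of every term is a
proper subterm of a member of $\Gamma\cup\{t\}$ or a subterm of a rule.
Deducibility in a local system is decidable in polynomial time
\citep{mcallester}.

A \emph{structure} is a triple $M=(S,\pi,D)$. Each state $s\in S$ is a pair
$(e,O)$, and $\pi(s)\subseteq P$ is the set of primitive propositions true at
$s$. Two states are related by $\sim$ if they have the same observations. The
Boolean connectives have their usual meaning, and at $s=(e,O)$:
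\begin{itemize}
\item[] $(M,s)\models p$ if $p\in\pi(s)$;
\item[] $(M,s)\models\Ob(p)$ if $p\in O$;
\item[] $(M,s)\models K\phi$ if $(M,s')\models\phi$ for all $s'\sim s$;
\item[] $(M,s)\models X\phi$ if $O\vdash_D\phi$.
\end{itemize}

To speak of correct reasoning about a domain, we have to say which laws the
domain obeys. A \emph{domain rule} is a rule whose conclusion is a
$\Sigma$-term and whose premises have the form $t$ or $\ob(t)$ for
$\Sigma$-terms $t$. Its \emph{instances} are obtained by substituting
primitive propositions for its variables. From now on, $R$ is a finite set of
domain rules.

A set $v\subseteq P$ is \emph{closed at $O$} if it contains the conclusion of
every instance of $R$ whose premises lie in $v\cup\ob(O)$. The set $P$ itself
is closed at every $O$. Let $\cl(O,A)$ be the least set that includes $A$ and
is closed at $O$. We say that $R$ is \emph{decidable} (or decidable in
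polynomial space) if the relation $p\in\cl(O,A)$, for finite $O$ and $A$, is.
Let $\cM^R_D$ be the class of structures with deductive system $D$ in which
$\pi(s)$ is closed at $O$ for every state $s=(e,O)$. For $R=\emptyset$, this
is Pucella's class $\cM_D(\Sigma)$.

\begin{example}\label{x:dy}
The single rule $\ob(x)\yields x$ says that observations are reliable. The
Dolev-Yao rules, in Pucella's formulation and including his rules for
observing and for constructing messages, form the following set $\DY$:
\[\begin{array}{rcl}
\ob(\op{recv}(m)) & \yields & \op{recv}(m)\\
\op{recv}(m) & \yields & \op{has}(m)\\
\op{has}(\op{inv}(k)),\ \op{has}(\op{encr}(m,k)) & \yields & \op{has}(m)\\
\op{has}(\op{conc}(m_1,m_2)) & \yields & \op{has}(m_i)\qquad(i=1,2)\\
\op{has}(m) & \yields & \op{constr}(m)\\
\op{constr}(k),\ \op{constr}(m) & \yields & \op{constr}(\op{encr}(m,k))\\
\op{constr}(m_1),\ \op{constr}(m_2) & \yields &
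  \op{constr}(\op{conc}(m_1,m_2)).
\end{array}\]
Whenever we discuss particular rules, $\Sigma$ can be any signature as above
that contains their symbols.
\end{example}

A primitive proposition is \emph{inert} if it is neither a premise nor the
conclusion of an instance of $R$. Every proposition is inert for
$R=\emptyset$, and every proposition with head symbol $\op{encr}$ is inert
for $\DY$.

\section{Ideal Deductive Systems}\label{s:ideal}

Write $\Ob(O)$ for the conjunction of the formulas $\Ob(p)$ with $p\in O$,
the empty conjunction being a fixed tautology. A deductive system $D$ is
\emph{ideal for $R$} if, for all $O$ and $\phi$,
\[O\vdash_D\phi \quad\text{if and only if}\quad
\Ob(O)\rimp\phi \text{ is valid in } \cM^R_D.\]
It is \emph{sound} if the implication from left to right holds, and
\emph{complete} if the converse holds. Since deduction is monotonic,
soundness amounts to the validity of $X\phi\rimp\phi$ in $\cM^R_D$ for all
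$\phi$.

The system $D$ occurs on both sides of the definition. To remove the
circularity, we give a semantics that mentions no deductive system. A
\emph{situation} is a triple $(O,W,v)$, where $W$ is a family of sets closed
at $O$, and $v\in W$. Truth in a situation is defined by induction on
formulas, with the usual Boolean clauses and the following ones:
\begin{itemize}
\item[] $(O,W,v)\models p$ if $p\in v$;
\item[] $(O,W,v)\models\Ob(p)$ if $p\in O$;
\item[] $(O,W,v)\models K\phi$ if $(O,W,w)\models\phi$ for all $w\in W$;
\item[] $(O,W,v)\models X\phi$ if $(O',W',v')\models\phi$ for all situations
with $O'\supseteq O$.
\end{itemize}
The last condition depends only on $O$ and $\phi$, and we abbreviate it as
$O\Vdash\phi$. Let $\Lambda(R)$ be the set of formulas true in every
situation. Thus $O\Vdash\phi$ if and only if $\Ob(O)\rimp\phi$ belongs to
$\Lambda(R)$.

\begin{theorem}\label{t:unique}
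Every $R$ has an ideal deductive system, possibly with infinitely many rules.
A system $D$ is ideal for $R$ if and only if the relations $O\vdash_D\phi$
and $O\Vdash\phi$ coincide. In that case, the formulas valid in $\cM^R_D$ are
exactly those in $\Lambda(R)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:ideal}.
\end{proof}

An ideal agent therefore knows explicitly what is certain to be true whatever
else he observes. For a primitive proposition, $O\Vdash p$ holds exactly when
$p\in\cl(O,\emptyset)$. So becoming ideal gives the agent no primitive
conclusions beyond those of $R$. In particular, an ideal Dolev-Yao adversary
extracts the same messages as an ordinary one.

\begin{example}
For $R=\emptyset$, an ideal agent derives $\neg Xp$ for every $p\in P$. With
reliable observations he never derives $\neg Xp$, since he might yet observe
$p$. He derives $Xp\rimp\Ob(p)$ instead. For $\DY$ and constants
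$\op{m},\op{k}$, he derives
\begin{multline*}
\neg X\op{has}(\op{m})\land\neg X\op{has}(\op{inv}(\op{k}))\ \rimp\\
\neg X\neg\bigl(X\op{has}(\op{encr}(\op{m},\op{k}))\land
\neg X\op{has}(\op{m})\bigr).
\end{multline*}
This says that if he lacks both a message and a decryption key, then he could
come to have the ciphertext and still lack the message.
\end{example}

An ideal agent also derives every instance of $X\phi\rimp\phi$, his own
soundness. The paradox of \citet{montague} does not arise, because the
language has no diagonalization. We can identify all the schematic laws of
$X$. Recall that S4.2 is the normal modal logic with axioms $\Box q\rimp q$,
$\Box q\rimp\Box\Box q$, and $\Diamond\Box q\rimp\Box\Diamond q$. An
\emph{$X$-instance} of a modal formula is obtained by writing $X$ for $\Box$
and substituting formulas for its variables. The next result is an
application of the ``buttons and switches'' method of \citet{hl}.

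\begin{theorem}\label{t:s42}
Suppose that $R$ has infinitely many inert propositions. A modal formula is a
theorem of S4.2 if and only if all its $X$-instances belong to $\Lambda(R)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:ideal}.
\end{proof}

\section{Finite Axiomatizations}\label{s:finite}

The system constructed for Theorem~\ref{t:unique} is an infinite table of
answers. We now ask when finitely many rules suffice.

\begin{theorem}\label{t:finite}
If $R$ is decidable, the following are equivalent:
\begin{enumerate}
\item $R$ has a finite ideal system;
\item $R$ has an ideal system whose rules are recursively enumerable;
\item $\Lambda(R)$ is decidable.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{a:finite}.
\end{proof}

The finite system in the proof runs a logic program, using private terms as
its working memory. This is in the tradition of finite axiomatization with
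auxiliary predicates \citep{kleene}. One might hope instead for an ordinary
Hilbert calculus, in which every line of a deduction is a formula. This is
impossible even for $R=\emptyset$, and even though rules are allowed to
inspect the internal structure of primitive propositions.

\begin{theorem}\label{t:private}
Suppose that $R$ has infinitely many inert propositions, and let $D$ be a
finite ideal system for $R$. There is a formula in $\Lambda(R)$, of depth
$1$, such that every deduction of its code in $D$ from the empty set contains
a private term.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:finite}.
\end{proof}

\section{Decision Procedures}\label{s:complexity}

By Theorem~\ref{t:finite}, it remains to ask when $\Lambda(R)$ is decidable.
Tractability of $R$ is not enough. Write $\bar n$ for the numeral
$\op{s}^n(\op{0})$, and think of the observation $\op{val}(\bar i,\bar n)$ as
reporting that quantity number $i$ has value $n$. Let $\AR$ consist of eight
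rules for calculating,
\[\begin{array}{l@{\qquad}l}
\yields\op{num}(\op{0}) &
  \op{num}(x)\yields\op{num}(\op{s}(x))\\
\op{num}(x)\yields\op{lt}(x,\op{s}(x)) &
  \op{lt}(x,y)\yields\op{lt}(x,\op{s}(y))\\
\op{num}(x)\yields\op{add}(x,\op{0},x) &
  \op{add}(x,y,z)\yields\op{add}(x,\op{s}(y),\op{s}(z))\\
\op{num}(x)\yields\op{mul}(x,\op{0},\op{0}) &
  \op{mul}(x,y,u),\op{add}(u,x,z)\yields\op{mul}(x,\op{s}(y),z),
\end{array}\]
and four rules for comparing reports:
\[\begin{array}{rcl}
\ob(\op{val}(i,x)),\ \op{num}(x) & \yields & \op{set}(i)\\
\ob(\op{val}(i,x)),\ \ob(\op{val}(i,y)),\ \op{lt}(x,y)
  & \yields & \op{clash}(i)\\
\ob(\op{val}(i,x)),\ \ob(\op{val}(j,y)),\ \ob(\op{val}(l,z)),\
  \op{add}(x,y,z) & \yields & \op{sum}(i,j,l)\\
\ob(\op{val}(i,x)),\ \ob(\op{val}(j,y)),\ \ob(\op{val}(l,z)),\
  \op{mul}(x,y,z) & \yields & \op{prod}(i,j,l).
\end{array}\]

\begin{theorem}\label{t:arith}
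The set $\AR$ is local. For each $k\ge1$, the formulas of depth at most $k$
in $\Lambda(\AR)$ form a $\Pi^0_k$-complete set, and $\Lambda(\AR)$ is
many-one equivalent to the first-order theory of $(\mathbb{N},+,\cdot)$.
Consequently, no system whose set of rules is recursively enumerable, or even
arithmetical, is both sound and complete for $\AR$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:complexity}.
\end{proof}

The proof uses each nested $X$ as a quantifier over values that have not yet
been reported. Boolean values can be reported without any rules, which gives
a general lower bound.

\begin{theorem}\label{t:lower}
For every $R$, the set $\Lambda(R)$ is PSPACE-hard. Hence no local system is
ideal unless $\mathrm{P}=\mathrm{PSPACE}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:complexity}.
\end{proof}

This bound is attained in the standard examples.

\begin{theorem}\label{t:dy}
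If $R$ is $\emptyset$, $\{\ob(x)\yields x\}$, or $\DY$, then $\Lambda(R)$ is
PSPACE-complete, and $R$ has a finite ideal system.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:complexity}.
\end{proof}

For $\DY$ there are two obstacles. First, $X$ ranges over arbitrarily large
sets of arbitrarily large messages. We show that their effect on the
propositions in a given formula is described by Horn clauses whose premises
are keys, and that each such clause can be imposed by one more ciphertext.
Second, there are exponentially many of these clauses. We show that it
suffices to consider sets of clauses determined by a linear number of their
models.

The same argument applies whenever the agent can be given conditionals
directly. Call $R$ \emph{headed} if none of its premises or conclusions has
the form $x$ or $\ob(x)$ with $x$ a variable. Both $\DY$ and $\AR$ are
headed. Suppose that $\Sigma$ contains symbols $\op{told}$, $\op{if}$, and
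$\op{ifob}$, of arities $2$, $3$, and $3$, that do not occur in $R$. Let
$R^+$ be $R$ together with
\[\ob(\op{told}(z,y))\yields y,\qquad
\op{if}(z,x,y),\,x\yields y,\qquad
\op{ifob}(z,x,y),\,\ob(x)\yields y.\]
The argument $z$ is just a label. From observations none of which has head
$\op{told}$, the rules $R^+$ derive the same primitive propositions as $R$.

\begin{theorem}\label{t:told}
Let $R$ be headed, and let $\Sigma$ contain the three unused symbols above.
If $R$ is decidable over $\Sigma$, then $\Lambda(R^+)$ is decidable and $R^+$
has a finite ideal system. If $R$ is decidable over $\Sigma$ in polynomial
space, then $\Lambda(R^+)$ is PSPACE-complete. In particular,
$\Lambda(\AR^+)$ is PSPACE-complete.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:complexity}.
\end{proof}

The contrast between $\AR$ and $\AR^+$ has a simple reading. An agent with
the rules $\AR$ has to solve Diophantine problems in order to know what he
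could ever come to conclude. An agent with the rules $\AR^+$ knows that he
might just be told the conclusion.

\section{Conclusion}

A single agent with finitely many rules can derive exactly the logic of his
own deductive system, nondeducibility included. This happens in the
unrestricted semantics and for the Dolev-Yao adversary, though in both cases
some of his intermediate steps cannot be expressed in the logic. For other
domain rules, even local ones, every sound recursively enumerable system is
incomplete.

Our decision procedures all come from one sufficient condition,
Lemma~\ref{l:pspace}. We do not know how far it extends among cryptographic
theories, for instance to those with algebraic operators. We have also left
aside several agents, each of whom is to be complete for the logic that they
determine together.

\appendix

\section{Proofs for Section~\ref{s:ideal}}\label{a:ideal}

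\begin{proof}[Proof of Theorem~\ref{t:unique}]
Fix any $D$. A state $s=(e,O)$ of a structure $M\in\cM^R_D$ determines the
situation $\hat s=(O,\{\pi(s')\mid s'\sim s\},\pi(s))$. Every situation
$(O,W,v)$ arises in this way, from the structure with states $(w,O)$ for
$w\in W$ and $\pi((w,O))=w$.

Suppose that $\vdash_D$ and $\Vdash$ agree on formulas of depth less than
$k$. By induction on formulas, $(M,s)\models\phi$ if and only if
$\hat s\models\phi$, for all $\phi$ of depth at most $k$. For these formulas,
therefore,
\begin{equation}\label{e:valid}
\Ob(O)\rimp\phi \text{ is valid in }\cM^R_D
\quad\text{if and only if}\quad O\Vdash\phi.
\end{equation}
If $D$ is ideal, (\ref{e:valid}) extends the agreement to depth $k$, so by
induction the two relations coincide. Conversely, if they coincide, then
(\ref{e:valid}) holds for all formulas, and $D$ is ideal. Taking
$O=\emptyset$ identifies the valid formulas with $\Lambda(R)$.

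For existence, let $D$ contain the ground rule $\ob(O)\yields\phi^T$ whenever
$O\Vdash\phi$. Clearly $O\Vdash\phi$ implies $O\vdash_D\phi$. For the
converse, note that $O\Vdash\Ob(p)$ exactly when $p\in O$, and that $\Vdash$
is monotone in $O$. So the set $\{\phi^T\mid O\Vdash\phi\}$ includes $\ob(O)$
and is closed under $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:s42}]
The operator $X$ is the box of the preorder that compares situations by
inclusion of their observations. This preorder is directed, so it validates
S4.2.

A nontheorem of S4.2 fails in a Kripke model on a finite preorder $G$ whose
clusters form a lattice \citep[Lemma~6.5]{hl}. Choose distinct propositions
$p_c$, one for each cluster $c$, and a finite set $Z$ of inert propositions
with $2^{|Z|}\ge|G|$. For each $c$, choose a surjection $g_c$ from the
subsets of $Z$ onto $c$. Send a situation $(O,W,v)$ to $g_c(v\cap Z)$, where
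$c$ is the join of the clusters $d$ with $p_d\in O$.

This map is monotone. Suppose that $(O,W,v)$ is sent into $c$, that $d\ge c$,
and that $Z_0\subseteq Z$. The set $v'=(P\setminus Z)\cup Z_0$ is closed at
every set of observations, by inertness, and $(O\cup\{p_d\},\{v'\},v')$ is
sent to $g_d(Z_0)$. So the map is a bounded morphism. It is onto, since
situations with $O=\emptyset$ are sent into the least cluster. The inverse
image of any subset of $G$ is defined by a Boolean combination of the
formulas $\Ob(p_c)$ and the members of $Z$. Pulling back the valuation of the
countermodel gives an $X$-instance that is false in some situation.
\end{proof}

\section{Proofs for Section~\ref{s:finite}}\label{a:finite}

Say that $\phi$ \emph{fails at $O$} if it is false in some situation with
first component $O$. Thus $O\nVdash\phi$ if and only if $\phi$ fails at some
$O'\supseteq O$. A finite set $F\subseteq P$ \emph{covers} $\phi$ if it
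contains every $p$ such that $p$ or $\Ob(p)$ is a subformula of $\phi$. Given
$F$, a \emph{trace at $O$} is a set $A\subseteq F$ with $\cl(O,A)\cap F=A$.
The following is the small model argument of \citet{ladner}.

\begin{lemma}\label{l:test}
Let $F$ cover $\phi$, and let $\phi$ have $k$ top-level occurrences of $K$.
Then $\phi$ fails at $O$ if and only if there is a family of at most $k+1$
traces at $O$ in one of which $\phi$ evaluates to false. In this evaluation,
$K$ ranges over the family, $\Ob(p)$ means $p\in O\cap F$, and a top-level
$X\psi$ means $O\Vdash\psi$.
\end{lemma}
\begin{proof}
The traces at $O$ are exactly the sets $v\cap F$ with $v$ closed at $O$. This
gives the statement without the bound. For the bound, retain the trace in
which $\phi$ is false and one counterexample to $\psi$ for each false
top-level $K\psi$. By induction, every top-level subformula keeps its value
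in the retained traces.
\end{proof}

We also use the computational completeness of Horn clauses \citep{an}, in the
following form. Let $E$ be a decidable relation on the ground terms over
$\Sigma\cup\SKD$. There is a finite set of definite Horn clauses, using
auxiliary predicate symbols but no further function symbols, whose least
Herbrand model interprets one of the predicates as $E$.

\begin{proof}[Proof of Theorem~\ref{t:finite}]
$(1)\rimp(2)$ is immediate.

$(2)\rimp(3)$: By Theorem~\ref{t:unique}, $\Vdash$ is recursively enumerable.
We give a recursive procedure that halts exactly when $O\nVdash\phi$. Search
in parallel through all $O'\supseteq O$ and all assignments of truth values
to the top-level subformulas $X\psi$ of $\phi$. For each pair, run the test
of Lemma~\ref{l:test} at $O'$ with the assigned values. The test is effective
because $R$ is decidable. If it reports failure, try to confirm the
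assignment: confirm $O'\Vdash\psi$ by enumeration, and $O'\nVdash\psi$ by a
recursive call. Halt when some assignment has been confirmed in full. The
procedure is correct by induction on depth. Hence $\Vdash$ is decidable, and
so is $\Lambda(R)$.

$(3)\rimp(1)$: Write $[t_1,\dots,t_m]$ for the term
$\op{and}(t_1,\dots\op{and}(t_m,\op{true})\dots)$, which is $\op{true}$ when
$m=0$. The relation
\[E=\{([p_1,\dots,p_m],\phi^T)\mid
p_1,\dots,p_m\in P,\ \{p_1,\dots,p_m\}\Vdash\phi\}\]
is decidable. Take a Horn program $\Pi$ that defines it, and a new unary
predicate $L$. Number all the predicates $Q_1,Q_2,\dots$, and identify the
atom $Q_j(t_1,\dots,t_m)$ with the term $\ob(\op{not}^j([t_1,\dots,t_m]))$.
Distinct ground atoms become distinct private terms. Let $D$ consist of the
clauses of $\Pi$, read as rules, together with
\[\begin{array}{rcl}
& \yields & L(\op{true})\\
\ob(f(\vec x)),\ L(y) & \yields & L(\op{and}(f(\vec x),y))
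  \qquad(f\in\Sigma)\\
L(y),\ E(y,z) & \yields & z.
\end{array}\]
Fix $O$. Let $N$ consist of the atoms in the least model of $\Pi$, the atoms
$L([p_1,\dots,p_m])$ with every $p_i\in O$, and the codes $\phi^T$ with
$O\Vdash\phi$. Every member of $N$ is deducible from $\ob(O)$.

Conversely, $N$ includes $\ob(O)$ and is closed under $D$. This is clear for
$\Pi$ and for the first displayed rule. For the second, a member of $N$ of
the form $\ob(f(\vec t))$ is not an encoded atom, since $f\ne\op{not}$. So it
is the code of a formula $\Ob(p)$ with $O\Vdash\Ob(p)$, and $p\in O$. For the
third, use the monotonicity of $\Vdash$. Thus $N$ is the set of terms
deducible from $\ob(O)$, and $D$ is ideal by Theorem~\ref{t:unique}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:private}]
Let $n\ge2$ exceed the number of subterms of each rule of $D$, and let $Z$ be
a set of $n$ inert propositions. The formula $\gamma=\neg X\neg\bigwedge Z$
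belongs to $\Lambda(R)$, because $(O,\{P\},P)$ is a situation for every $O$.

Call a situation $(O,W,v)$ \emph{restricted} if no member of $W$ includes
$Z$. Define $\models^*$ on restricted situations just like $\models$, except
that $X$ ranges only over restricted situations. Let $\Lambda^*$ be the set
of formulas true under $\models^*$ in every restricted situation. Restricted
situations exist, by inertness, and $\gamma\notin\Lambda^*$. It suffices to
show that every ground instance of a rule of $D$ whose premises and
conclusion are all codes preserves membership in $\Lambda^*$. In the rest of
the proof we identify formulas with their codes.

Let $\rho$ be the substitution that gives such an instance. By the choice of
$n$, some $z\in Z$ differs from $\rho(u)$ for every subterm $u$ of the rule.
Let $\sigma$ be the operation on formulas that replaces each atomic
subformula $z$ by $z\land\neg\bigwedge(Z\setminus\{z\})$. It leaves all other
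primitive propositions, and all formulas $\Ob(p)$, unchanged. Put
$r(v)=v\setminus\{z\}$ if $Z\subseteq v$, and $r(v)=v$ otherwise. Since $z$
is inert, $r$ preserves being closed at $O$. Applying $r$ to $W$ and $v$
therefore sends each situation to a restricted one and fixes the restricted
ones. By induction on $\psi$,
\[(O,W,v)\models\sigma(\psi)\quad\text{if and only if}\quad
(O,r[W],r(v))\models^*\psi.\]
Hence $\psi\in\Lambda^*$ if and only if $\sigma(\psi)\in\Lambda(R)$.

Next we check that applying $\sigma$ to the premises and conclusion of our
instance gives another instance of the same rule. Every subterm of a code is
a code, so we can put $\rho'(x)=\sigma(\rho(x))$ for each variable $x$ of the
rule. We claim that $\rho'(u)=\sigma(\rho(u))$ for every subterm $u$ of the
rule. For variables this is the definition. Suppose that the head of $u$ is
$\ob$ or belongs to $\Sigma$. Then $\rho$ sends the variables of $u$ to
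primitive propositions other than $z$, so $\rho'(u)=\rho(u)$. Moreover
$\sigma$ fixes $\rho(u)$, which is either a formula $\Ob(p)$ or a primitive
proposition other than $z$. The remaining possible heads are $\op{not}$,
$\op{and}$, $\op{know}$, and $\op{xknow}$, and $\sigma$ commutes with them.
This proves the claim.

Now suppose that the premises under $\rho$ belong to $\Lambda^*$. Then the
premises under $\rho'$ belong to $\Lambda(R)$, so they are deducible in $D$
from the empty set. The conclusion under $\rho'$ is then deducible too, and
belongs to $\Lambda(R)$. Hence the conclusion under $\rho$ belongs to
$\Lambda^*$.
\end{proof}

\section{Proofs for Section~\ref{s:complexity}}\label{a:complexity}

\begin{proof}[Proof of Theorem~\ref{t:arith}]
\emph{Locality.} Arrange a deduction of $t$ from $\Gamma$ as a tree, and let
$U$ be the set of proper subterms of members of $\Gamma\cup\{t\}$. We show,
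starting at the root, that the arguments of every node lie in $U$. Consider a
rule application whose conclusion has this property. Any premise with head
$\ob$ belongs to $\Gamma$, since no rule has such a conclusion. The arguments
of the other premises are proper subterms of the conclusion or of an $\ob$
premise, except possibly for $u$ in the second rule for $\op{mul}$. In that
case, follow the premise $\op{add}(u,x,z)$ back through applications of the
second rule for $\op{add}$. We reach a term $\op{add}(u,x',z')$, with $z'$ a
subterm of $z$, that either belongs to $\Gamma$ or comes from the first rule
for $\op{add}$. In the latter case $u=z'$. In both cases $u\in U$.

\emph{Upper bounds.} These hold for every decidable $R$. Let $F$ cover
$\phi$. If $\phi$ has depth $0$ and fails at $O'\supseteq O$, then it fails
at $O\cup(O'\cap F)$, because a set closed at $O'$ is closed at every subset
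of $O'$. By Lemma~\ref{l:test}, $\Vdash$ is therefore decidable at depth $0$.
For depth $k\ge1$, the same lemma decides failure at $O'$ using an oracle for
$\Vdash$ at smaller depths. By induction, failure at $O'$ is a $\Delta^0_k$
relation. Quantifying over $O'\supseteq O$ shows that $O\Vdash\phi$ is
$\Pi^0_k$. These definitions are obtained effectively from $k$, so
$\Lambda(R)$ is many-one reducible to true arithmetic.

\emph{Lower bounds.} Consider sentences
$\forall\vec x_1\exists\vec x_2\cdots Q\vec x_k\,\theta$ of arithmetic, with
$k$ alternating blocks and $\theta$ quantifier-free. Since every recursively
enumerable relation is Diophantine \citep{mat}, the true sentences of this
form make up a $\Pi^0_k$-complete set. Let the variables be $x_1,\dots,x_N$.
By adding variables for subterms to the last block, we may assume that all
atoms of $\theta$ have the form $x_a+x_b=x_c$ or $x_a\cdot x_b=x_c$. (The
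number $0$ is defined by $x+x=x$, and $1$ by $x\cdot x=x\land x+x\ne x$.)

Let $I_j$ be the set of indices of the variables in the first $j$ blocks, and
put
\[\delta_j=\bigwedge_{i\in I_j}
\bigl(X\op{set}(\bar i)\land\neg X\op{clash}(\bar i)\bigr)\ \land
\bigwedge_{i\in\{1,\dots,N\}\setminus I_j}\neg X\op{set}(\bar i).\]
Recall that $O\Vdash p$ exactly when $p\in\cl(O,\emptyset)$. In
$\cl(O,\emptyset)$, the symbols $\op{num}$, $\op{lt}$, $\op{add}$, and
$\op{mul}$ hold only of numerals and have their standard meanings. So
$\delta_j$ is true at $O$ exactly when $O$ contains $\op{val}(\bar i,\bar n)$
for a unique $n$ if $i\in I_j$, and for no $n$ if $i$ is one of the other
indices. Such an $O$ determines an assignment $\alpha_O$ of numbers to the
first $j$ blocks. Every assignment arises in this way. Moreover, for $j<k$,
as $O'$ ranges over the supersets of $O$ that satisfy $\delta_{j+1}$, the
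assignment $\alpha_{O'}$ ranges over exactly the extensions of $\alpha_O$ to
the next block.

Obtain $\psi_k$ from $\theta$ by replacing its atoms with the corresponding
formulas $X\op{sum}(\bar a,\bar b,\bar c)$ and
$X\op{prod}(\bar a,\bar b,\bar c)$. For $j=k,\dots,2$, put
\[\psi_{j-1}=\begin{cases}
X(\delta_j\rimp\psi_j) & \text{if block $j$ is universal,}\\
\neg X\neg(\delta_j\land\psi_j) & \text{if block $j$ is existential.}
\end{cases}\]
The truth of these formulas in a situation depends only on its observations.
By downward induction on $j$, if $O$ satisfies $\delta_j$, then $O$ satisfies
$\psi_j$ exactly when $\alpha_O$ satisfies the sentence with its first $j$
blocks removed. So the sentence is true if and only if
$\delta_1\rimp\psi_1$ belongs to $\Lambda(\AR)$. This formula has depth $k$,
and the construction is uniform in $k$. Both lower bounds follow.

Finally, if the set of rules of $D$ is arithmetical, then so is $\vdash_D$.
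Since $\Lambda(\AR)$ is not arithmetical, Theorem~\ref{t:unique} shows that
$D$ is not ideal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Apply the preceding translation to a quantified Boolean formula whose first
block is universal. Choose $2N$ distinct primitive propositions $p_i^0,p_i^1$
of size $O(N)$. Let $\delta_j$ say that exactly one of $\Ob(p_i^0)$ and
$\Ob(p_i^1)$ holds for $i\in I_j$, and that neither holds for the other
indices. Replace the variable $x_i$ by $\Ob(p_i^1)$. The same induction
applies, and the translation takes polynomial time. (\citet{gc} use a
reduction of this shape for inquisitive logic.) The second claim follows
because local systems are decidable in polynomial time.
\end{proof}

We turn to the PSPACE upper bounds. Fix a finite set $F\subseteq P$. A
\emph{point} is a pair $(B,A)$ of subsets of $F$, to be read as the observed
and the true members of $F$. A \emph{clause} over $F$ is one of the
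following:
\begin{itemize}
\item a \emph{fact} $\ob(p)$ with $p\in F$, satisfied by $(B,A)$ if $p\in B$;
\item a ground rule with premises in $F\cup\ob(F)$ and conclusion in $F$,
satisfied by $(B,A)$ unless its premises lie in $A\cup\ob(B)$ and its
conclusion is not in $A$.
\end{itemize}
Let $\Mod(H)$ be the set of points that satisfy every clause in $H$. The
\emph{profile} of $O$ is
\[C(O)=\{(B,A)\mid O\cap F\subseteq B \text{ and } \cl(O\cup B,A)\cap F=A\}.\]
If $O\subseteq O'$, then $C(O')\subseteq C(O)$. The profile determines
$O\cap F$, which is the least first component of its points. It also
determines the traces at $O$, which are the sets $A$ with
$(O\cap F,A)\in C(O)$.

A set $H$ of clauses over $F$ is \emph{adequate} if it contains all facts and
has the following two properties.
\begin{enumerate}
\item[(H1)] For every $O$, there is $H'\subseteq H$ with
$C(O)=C(\emptyset)\cap\Mod(H')$.
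\item[(H2)] For every $O$ and $h\in H$, there is $O'\supseteq O$ with
$C(O')=C(O)\cap\Mod(\{h\})$.
\end{enumerate}
Property (H2) always holds for a fact $\ob(p)$, with $O'=O\cup\{p\}$.

The next lemma represents profiles by a few of their points, much as Horn
theories are represented by characteristic models \citep{kks}. The bound on
the number of points is in the spirit of coherence arguments in team
semantics \citep{kontinen}.

\begin{lemma}\label{l:pspace}
Suppose that to each formula $\phi$ are assigned a covering set $F$,
computable in polynomial time, and an adequate set $H$ of clauses over $F$.
If membership in $H$ and in $C(\emptyset)$ is decidable given $\phi$, then
$\Lambda(R)$ is decidable. If these tests run in polynomial space, then
$\Lambda(R)$ is in PSPACE.
\end{lemma}
\begin{proof}
Throughout, $\psi$ and $\chi$ range over subformulas of $\phi$.

\emph{Only profiles matter.} Suppose that $C(O_1)\subseteq C(O)$. Take $H'$
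for $O_1$ as in (H1), and apply (H2) to its clauses one after another,
starting from $O$. We obtain $O'\supseteq O$ with
$C(O')=C(O)\cap\Mod(H')=C(O_1)$. So the profiles of the supersets of $O$ are
exactly the profiles included in $C(O)$.

It follows by induction on depth that both the failure of $\psi$ at $O$ and
the relation $O\Vdash\psi$ depend only on $C(O)$. For the first, use
Lemma~\ref{l:test} and the induction hypothesis. For the second, use the
first and the previous paragraph. We may therefore apply both notions to
profiles, and
\begin{equation}\label{e:profiles}
C\nVdash\psi\quad\text{if and only if}\quad
\psi\text{ fails at some profile }C'\subseteq C.
\end{equation}

\emph{Small witnesses.} For a nonempty set $Y\subseteq C(\emptyset)$, let
$H_Y$ be the set of clauses in $H$ satisfied by every point of $Y$, and put
$\gen{Y}=C(\emptyset)\cap\Mod(H_Y)$. By (H2), $\gen{Y}$ is a profile. By
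(H1), it is the least profile that includes $Y$. Let $m(\psi)$ be the total
number of occurrences of $K$ and $X$ in $\psi$. We claim that
\begin{quote}
if $C\nVdash\psi$, then $\psi$ fails at $\gen{Y}$ for some nonempty
$Y\subseteq C$ with $|Y|\le m(\psi)+1$.
\end{quote}
We argue by induction on depth. Let $\psi$ fail at a profile
$C'\subseteq C$, with least first component $B$. Take a family of traces as
in Lemma~\ref{l:test}, and let $Y_0\subseteq C'$ consist of the points
$(B,A)$ for $A$ in this family. For each top-level $X\chi$ of $\psi$ with
$C'\nVdash\chi$, the induction hypothesis gives $Y_\chi\subseteq C'$, of size
at most $m(\chi)+1=m(X\chi)$, such that $\chi$ fails at $\gen{Y_\chi}$. Let
$Y$ be the union of $Y_0$ and the sets $Y_\chi$. Then $|Y|\le m(\psi)+1$.

Since $Y_0\subseteq\gen{Y}\subseteq C'$, the least first component of
$\gen{Y}$ is $B$, and the chosen traces are traces at $\gen{Y}$. Consider a
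top-level $X\chi$. If $C'\Vdash\chi$, then $\gen{Y}\Vdash\chi$ by
(\ref{e:profiles}), because $\gen{Y}\subseteq C'$. If $C'\nVdash\chi$, then
$\gen{Y}\nVdash\chi$, because $\gen{Y_\chi}\subseteq\gen{Y}$. So the
evaluation in Lemma~\ref{l:test} is the same at $\gen{Y}$ as at $C'$, and
$\psi$ fails at $\gen{Y}$. This proves the claim. Its converse follows from
(\ref{e:profiles}).

\emph{The algorithm.} We decide $C\Vdash\psi$, where $C$ is either
$C(\emptyset)$ or is given as $\gen{Y'}$ with $|Y'|\le m(\phi)+1$. Points and
clauses have polynomial size. We can test whether a point belongs to
$\gen{Y'}$ by cycling through all clauses over $F$, using the two given
tests.

Cycle through all nonempty $Y\subseteq C$ with $|Y|\le m(\psi)+1$. For each,
decide recursively whether $\gen{Y}\Vdash\chi$, for the top-level subformulas
$X\chi$ of $\psi$. Find the least first component of $\gen{Y}$ by cycling
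through the points, and then cycle through the families of traces allowed by
Lemma~\ref{l:test}. Answer that $C\Vdash\psi$ if no failure is found. This is
correct by the claim. The recursion has depth at most the length of $\phi$,
and each level uses polynomial space apart from the two tests. Finally,
$\phi\in\Lambda(R)$ if and only if $C(\emptyset)\Vdash\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dy}]
We verify the hypotheses of Lemma~\ref{l:pspace}. Hardness comes from
Theorem~\ref{t:lower}. The finite system comes from the implication
$(3)\rimp(1)$ of Theorem~\ref{t:finite}, whose proof makes no assumption on
$R$.

Let $F_0$ be the least set that covers $\phi$. For $R=\emptyset$ and
$F=F_0$, the profile $C(O)$ consists of the points with $O\cap F\subseteq B$.
For $R=\{\ob(x)\yields x\}$, it consists of those with
$O\cap F\subseteq B\subseteq A$. In both cases the set of facts is adequate.

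Now let $R=\DY$. Let $U$ consist of the subterms of members of $F_0$,
together with $\op{inv}(k)$ for each such subterm $\op{encr}(m,k)$. The set
$U$ is closed under subterms. Put
\[F=F_0\cup\{\op{recv}(u),\op{has}(u),\op{constr}(u)\mid u\in U\}.\]
Each of $\op{recv}(u)$, $\op{has}(u)$, $\op{constr}(u)$ belongs to $F$ if and
only if $u\in U$. A \emph{base clause} is an instance of $\DY$ that is a
clause over $F$. A \emph{key} is a member of $F$ of the form
$\op{has}(\op{inv}(k))$. A \emph{key clause} is a clause
$J\yields\op{has}(b)$, where $J$ is a possibly empty set of keys and
$b\in U$. Let $H$ consist of the facts and the key clauses.

Put $N_0=\{\op{constr}(t)\mid t\in P\setminus U\}$. We shall use the
following remark twice. Suppose that $(B,A)$ satisfies the base clauses, that
$N\supseteq N_0$, and that $N\cap F=A$. Then $N$ is closed under the three
rules for $\op{constr}$, because each of their instances either has its
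conclusion in $N_0$ or is a base clause.

\emph{Property (H1).} We claim that $(B,A)\in C(O)$ if and only if
\begin{enumerate}
\item[(a)] $O\cap F\subseteq B$;
\item[(b)] $(B,A)$ satisfies the base clauses; and
\item[(c)] $(B,A)$ satisfies every key clause $J\yields\op{has}(b)$ with
$\op{has}(b)\in\cl(O,J)$.
\end{enumerate}
These conditions are clearly necessary. Assume that they hold. Let $J$ be the
set of keys in $A$, let $V$ be the set of members of $\cl(O,J)$ with head
$\op{recv}$ or $\op{has}$, and put $N=A\cup V\cup N_0$.

First, $N\cap F=A$. Indeed, a member $\op{has}(b)$ of $V\cap F$ is in $A$ by
(c). A member $\op{recv}(m)$ of $V\cap F$ must belong to $O$, so it is in $A$
by (a) and (b).

Second, $N$ is closed at $O\cup B$. The remark takes care of the rules for
$\op{constr}$. Consider an instance of one of the other rules with a single
premise. If the premise is in $A\cup\ob(B)$, the instance is a base clause.
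If the premise is in $V\cup\ob(O)$, the conclusion is in $V$. It remains to
consider decryption, with premises $\op{has}(\op{inv}(k))$ and
$\op{has}(\op{encr}(m,k))$ in $N$. If the second premise is in $A$, then
$\op{inv}(k)\in U$. So the first premise is in $N\cap F=A$, and a base clause
applies. If the second premise is in $V$, then so is the first, because any
key in $A$ belongs to $J\subseteq V$. The conclusion is then in $V$.

Hence $\cl(O\cup B,A)\subseteq N$, and the claim follows. When $O=\emptyset$,
conditions (a) and (c) hold trivially, so $C(\emptyset)$ is the set of points
that satisfy (b). This can be tested in polynomial time, as can membership in
$H$. The claim now gives (H1).

\emph{Property (H2).} Let $h$ be the key clause
\[\op{has}(\op{inv}(k_1)),\dots,\op{has}(\op{inv}(k_n))\yields\op{has}(b).\]
Choose a primitive proposition $z\notin U$ with head $\op{has}$. Put
$w_0=\op{conc}(z,b)$, $w_i=\op{encr}(w_{i-1},k_i)$ for $1\le i\le n$, and
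$O'=O\cup\{\op{recv}(w_n)\}$. No $w_i$ belongs to $U$, so $O'\cap F=O\cap F$.
The new observation and the premises of $h$ together yield $\op{has}(b)$.
Hence $C(O')\subseteq C(O)\cap\Mod(\{h\})$.

Conversely, let $(B,A)\in C(O)$ satisfy $h$. Put $V=\cl(O\cup B,A)$ and
\begin{multline*}
N=V\cup N_0\cup\{\op{recv}(w_n),\op{has}(z)\}\ \cup\\
\{\op{has}(w_i)\mid 0\le i\le n,\
\op{has}(\op{inv}(k_j))\in A\text{ whenever }i<j\le n\}.
\end{multline*}
Then $N\cap F=A$. We check that $N$ is closed at $O'\cup B$. The rules for
$\op{constr}$ are covered by the remark, and the two rules that mention
$\op{recv}$ are immediate. In a decryption, the premise
$\op{has}(\op{inv}(k))$ lies in $V$, since we have added nothing of that
form. If the other premise lies in $V$, so does the conclusion. Otherwise the
other premise is an added $\op{has}(w_i)$ with $i\ge1$, and $k=k_i$. Then
$\op{has}(\op{inv}(k_i))\in V\cap F=A$, so $\op{has}(w_{i-1})\in N$. The only
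possible new premise for splitting a concatenation is $\op{has}(w_0)$. It is
added only if all premises of $h$ are in $A$, and then both $\op{has}(b)$ and
$\op{has}(z)$ are in $N$. Thus $(B,A)\in C(O')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:told}]
Write $\cl$ for closure under $R$ and $\cl^+$ for closure under $R^+$.
Profiles are taken with respect to $R^+$. As in the previous proof, it
suffices to verify the hypotheses of Lemma~\ref{l:pspace}. Let $F$ be the
least set that covers $\phi$, and let $H$ be the set of all clauses over $F$.

Call a primitive proposition a \emph{conditional} if its head is $\op{if}$ or
$\op{ifob}$. Since $R$ is headed, no instance of $R$ has a conditional as a
premise or conclusion, and none has a premise $\ob(\op{told}(\dots))$. The
conclusion of each new rule is a subterm of its first premise. So, by
induction on derivations,
\begin{equation}\label{e:cond}
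\text{each conditional in $\cl^+(O,A)$ is a subterm of a member of
$O\cup A$.}
\end{equation}

\emph{Testing $C(\emptyset)$.} Given $(B,A)$, put $A_0=A$. Obtain $A_{j+1}$
from $A_j$ by adding the conclusion of every instance of a new rule whose
premises lie in $\cl(B,A_j)\cup\ob(B)$. The first premise of such an instance
lies in $A_j\cup\ob(B)$, and it determines the instance. So each $A_j$
consists of subterms of members of $F$, and the sequence reaches a limit
$A_*$ after polynomially many steps. The set $\cl(B,A_*)$ is closed under
$R^+$ at $B$, and so equals $\cl^+(B,A)$. Membership in $C(\emptyset)$ is
therefore decidable in polynomial time with an oracle for $\cl$.

\emph{Property (H1).} Let $H'$ consist of the facts $\ob(p)$ for
$p\in O\cap F$, together with the clauses $\ob(B)\cup A\yields b$ such that
$B,A\subseteq F$ and $b\in\cl^+(O\cup B,A)\cap F$. By the definition of
profiles and the monotonicity of $\cl^+$, we have $C(O)=\Mod(H')$. This set
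is included in $C(\emptyset)$.

\emph{Property (H2).} Let $h$ be the clause $a_1,\dots,a_n\yields b$. Choose
a primitive proposition $z$ that is not a subterm of any member of $O\cup F$.
Put $w_0=b$ and, for $1\le i\le n$,
\[w_i=\begin{cases}
\op{if}(z,a_i,w_{i-1}) & \text{if $a_i\in F$,}\\
\op{ifob}(z,p,w_{i-1}) & \text{if $a_i=\ob(p)$.}
\end{cases}\]
Let $u=\op{told}(z,w_n)$ and $O'=O\cup\{u\}$. Then $O'\cap F=O\cap F$. The
observation $u$ and the premises of $h$ together yield $b$, so
$C(O')\subseteq C(O)\cap\Mod(\{h\})$.

Conversely, let $(B,A)\in C(O)$ satisfy $h$. Put $V=\cl^+(O\cup B,A)$ and
\[N=V\cup\{w_i\mid 0\le i\le n,\ a_j\in A\cup\ob(B)
\text{ whenever } i<j\le n\}.\]
If $w_0=b$ is in the second set, then $b\in A$, because $h$ is satisfied. The
other $w_i$ contain $z$. Hence $N\cap F=A$, and every member of
$N\setminus V$ is a conditional that contains $z$.

We check that $N$ is closed under $R^+$ at $O'\cup B$. No instance of $R$ has
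$\ob(u)$ or a member of $N\setminus V$ as a premise, so $N$ is closed under
$R$. The rule for $\op{told}$, applied to $u$, gives $w_n\in N$; its other
applications have conclusions in $V$. Consider an instance of one of the two
conditional rules, with premises in $N\cup\ob(O'\cup B)$. If its first
premise is in $V$, then by (\ref{e:cond}) neither premise contains $z$. So
both premises lie in $V\cup\ob(O\cup B)$, and the conclusion is in $V$.
Otherwise the first premise is an added $w_i$ with $i\ge1$, and the second is
$a_i$. Since $N\cap F=A$ and $(O'\cup B)\cap F=B$, we have
$a_i\in A\cup\ob(B)$, and so $w_{i-1}\in N$. Thus $(B,A)\in C(O')$.

The statement about $\AR^+$ follows because $\AR$ is headed, and the proof of
its locality applies to any signature that contains its symbols.
\end{proof}

\end{document}
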